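# When Appeals Backfire: the EU Grant Games in Small Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the grant games of Kutten, Lavi and Trehan, researchers form connected consortia that compete for an equally shared grant. Letting rejected researchers appeal lowers the worst-case strong price of anarchy to 2. We ask whether appeals can also do harm, and show that they can for large projects on networks of small diameter.

Suppose that the diameter is at most $D\ge2$ and that every eligible consortium has at least $s\ge 2D$ members. Without appeals, the worst-case strong price of anarchy is $1+\Theta\big(\frac Ds\log\frac sD\big)$, which tends to 1 as $s$ grows. With appeals, its limit is at least $2-\frac1D$, and equals $2-\frac1{2D}+O(D^{-2})$. Moreover, there are instances on which every strong equilibrium without appeals is almost optimal, while every strong equilibrium with appeals loses almost a factor of 2. Both games have strong equilibria on these instances.

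## 1 Introduction

People who share a fixed prize want to share it with few others. An agency that funds research consortia must therefore expect applicants to leave out good colleagues. A natural remedy is a right of appeal, which admits outsiders who can show that they would improve the winning consortium.

Kutten, Lavi and Trehan [9] made this precise. In their consensual consortium composition (CCC) game, a consortium forms when all its members agree to it, and the winner may have only a third of the optimal average quality. Their MAGNET game adds appeals and guarantees half. They conclude that appeals matter especially when a collaboration network restricts who can work with whom.

Can the right of appeal make the outcome worse? Every accepted appeal raises the quality of the winner, so this may seem unlikely. However, appeals also change which consortia are worth founding. A mediocre winner is normally threatened by its own best members, who can leave and found a smaller, better group. If outsiders can force their way into that group, it will not stay small, and the reason to leave disappears.

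We measure this effect for large projects in small worlds. Let the network have diameter at most $D\ge2$, and suppose that the project needs at least $s\ge2D$ researchers. We first show that consent alone is then almost sufficient. The worst-case strong price of anarchy of the CCC game is $1+\Theta(\frac Ds\log\frac sD)$. The logarithm is needed even for the best equilibrium, and even if all values are 0 or 1.

Our main result is that appeals destroy this convergence. As $s$ grows, the worst-case strong price of anarchy of the MAGNET game tends to a limit between
$$2-\frac1{\max\{D,\,2D-6\}}\qquad\text{and}\qquad 1+\sqrt{1-\frac1D}.$$
The harm does not come from a poor choice among equilibria. For each $D\ge2$ we give instances on which *every* CCC equilibrium is better than *every* MAGNET equilibrium, by a factor arbitrarily close to $2-\frac1D$. Their networks can have any prescribed vertex connectivity.

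## 2 Related Literature

The closest work is [9], whose model and protocols we use unchanged. Besides the general bounds above, it treats two networks. Let $k$ be the size of the optimal consortium. On the complete graph, the strong price of anarchy is $1+\frac1{k-1}$ without appeals and $1+\frac1k$ with them. On the line, it is $2-\frac1k$ with appeals. The authors suggest that diameter and connectivity explain the difference, and leave the relation open.

Our results change this picture in three ways. First, the advantage of appeals for large projects is reversed already at diameter 2. Second, small diameter does give efficiency, but to the protocol without appeals. Finally, no lower bound on vertex connectivity restores efficiency to the protocol with appeals. We know of no earlier bounds for these games in terms of a general diameter.

Strong equilibria are due to Aumann [2], and the strong price of anarchy to Andelman, Feldman and Mansour [1]. That an added option can worsen an equilibrium is familiar from Braess's paradox [6]. Appeals have also been studied in school choice [7], which has neither a network nor a shared prize.

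Several of our tools have precedents. Lemma 3 uses the doubling argument behind heavy-path decompositions [10]. Theorem 2 builds on the classical fact that halving a ternary tree takes logarithmically many cuts. The same phenomenon appears in graphical cake cutting, where Bei and Suksompong [3] show that $k+1$ connected pieces guarantee each of two agents exactly $\frac12-\frac1{2\cdot3^k}$. Lemma 4 exploits the fact that branching saves little when a few vertices of a random graph must be connected; see [5] for a weighted version.

## 3 Consent without Appeals

Researchers are the vertices of a finite connected graph $G$. Researcher $i$ has a verifiable value $v_i$ with $0\le v_i<T$. For a set $X$, let $sum(X)$ and $avg(X)$ be its total and average value. A set is *eligible* if it induces a connected subgraph and $sum(X)\ge T$. We assume that an eligible set exists. Let $SOW$ be a smallest set among the eligible sets of maximum average, and let $k=|SOW|$.

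Each member of the winning set $W$ receives $M/|W|$, where $M$ is the grant, and everyone else receives 0. Strategies are pure. A profile is a *strong equilibrium* (SE) if no coalition can change its strategies so that all its members strictly gain. The *ratio* of an SE with winner $W$ is $avg(SOW)/avg(W)$.

Let $\mathcal I(D,s)$ be the class of instances in which $G$ has diameter at most $D$ and every eligible set has at least $s$ members. The second condition holds, for example, if no value exceeds $T/s$. For either game, the strong price of anarchy $SPOA(D,s)$ is the supremum of the ratio over all SE of all instances in $\mathcal I(D,s)$.

Throughout, $D\ge2$, $\log$ has base 2, and $\log^+x=\max\{0,\log x\}$. We write
$$E(x)=D\Big(5+\log^+\frac xD\Big),\qquad \eta(x)=\frac Dx\Big(6+\log\frac xD\Big).$$
For $x\ge D$, the function $\eta$ is decreasing and $x\eta(x)\ge E(x)+2$.

**The CCC game.** Each researcher names a set containing herself. An eligible set is *formed* if all its members name it, so formed sets are disjoint. The formed set of highest average wins. Ties go to the smaller set, and are then broken by a fixed rule. Every SE has a winner, since otherwise $SOW$ would form.

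**Lemma 1.** *Let $W$ win in an SE of the CCC game with ratio $r$, and let $m=|W|$. Then:*

1. *Every connected $X$ with $|X|<m$ has $sum(X)\le sum(W)$.*
2. *If $r>1$, then $m\le k$.*
3. *$r<\frac{2m}{m-1}$ and $r<3$.*

*Proof.* An eligible set that is smaller than $W$ and has a higher average can form and win, and all its members gain. This proves parts 1 and 2.

For part 3, assume $r>1$. Walk around a spanning tree of $SOW$, traversing each edge twice. This gives a cyclic sequence of $2(k-1)$ positions. Any $m-1$ consecutive positions form a connected set, and each vertex lies in at least $m-1$ such windows. By part 1,
$$(m-1)\,sum(SOW)\le2(k-1)\,sum(W).$$
Hence $r<\frac{2m}{m-1}$, which is at most 3 for $m\ge3$. If $m=2$, then $avg(W)\ge T/2$ and $avg(SOW)<T$, so $r<2$. ∎

In passing, part 3 confirms the bound of 3 conjectured in [9]. Call an eligible set *unrivalled* if its average is strictly higher than that of every eligible set disjoint from it.

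**Lemma 2.** *If $W$ is a smallest eligible set and is unrivalled, then $W$ wins in some SE of the CCC game.*

*Proof.* Let the members of $W$ name $W$, and let everyone else name only herself. No member of $W$ can gain, so none joins a profitable deviation. Thus $W$ stays formed and still wins. ∎

**An upper bound.** In a small world, a connected set can be scaled down to any size while almost keeping its average.

**Lemma 3.** *Let $O$ be a connected set in a graph with nonnegative values and diameter at most $D$. For every integer $1\le b\le|O|$, there is a connected set $X$ with $sum(X)\ge b\cdot avg(O)$ and $|X|\le b+E(b)$.*

*Proof.* Take a rooted spanning tree of $O$, and let $R_x$ be the subtree rooted at $x$. List the vertices in preorder, visiting the children of each vertex in nondecreasing order of subtree size. Each $R_x$ is an interval of this list.

By averaging, some $b$ cyclically consecutive vertices have total value at least $b\cdot avg(O)$. They form an interval $I$, possibly together with a prefix of the list. A prefix is connected, and can be joined to $I$ with at most $D$ more vertices. It therefore suffices to connect $I$ with at most $D(4+\log^+\frac bD)$ more vertices.

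Let $u$ be the first vertex of $I$. If $u$ is the root, then $I$ is connected. Otherwise, consider the vertices outside $I$ that have a child in $I$. Each of them precedes $u$ and has a subtree meeting $I$, so it is a proper ancestor of $u$. Call them $p_1,\dots,p_t$, from the lowest to the highest. Every vertex of $I$ reaches one of them through $I$, so it is enough to connect the $p_i$.

For $i\ge2$, let $c_i$ be the child of $p_i$ whose subtree contains $p_{i-1}$, and put $n_i=|R_{c_i}|$. The distance from $p_{i-1}$ to $p_i$ is at most $\min\{D,n_i\}$. Hence we need at most
$$1+\sum_{i=2}^t\min\{D,n_i\}\tag{1}$$
additional vertices.

Let $x_i$ be a child of $p_i$ in $I$. Since $c_i$ precedes $u$, it precedes $x_i$, and so $|R_{x_i}|\ge n_i$. For $2\le i<t$ this has two consequences.

- The subtree $R_{c_{i+1}}$ contains both $R_{c_i}$ and $R_{x_i}$, so $n_{i+1}\ge2n_i$.
- The interval $R_{x_i}$ starts in $I$ and ends before $x_{i+1}\in I$, so $n_i\le|I|\le b$.

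Thus, among the indices $2\le i<t$, the terms with $n_i<D$ total at most $2D-1$, and there are at most $1+\log^+\frac bD$ other terms. The term $i=t$ is at most $D$. So (1) is at most $D(4+\log^+\frac bD)$. ∎

**Theorem 1.** *For $s\ge D\ge2$, the CCC game has $SPOA(D,s)\le1+3\eta(s)$.*

*Proof.* Take an SE with ratio $r>1$ and a winner $W$ of size $m$. Then $s\le m\le k$. If $\eta(m)\ge1$, the claim follows from $r<3$.

Otherwise, apply Lemma 3 to $SOW$ with $b=\lceil m(1-\eta(m))\rceil$. Since $b+E(b)<m$, Lemma 1 gives $b\cdot avg(SOW)\le m\cdot avg(W)$. Hence $r(1-\eta(m))\le1$, and so $r\le1+r\eta(m)\le1+3\eta(s)$. ∎

**A matching lower bound.** Our examples start from a graph $H$ and reduce its diameter while making every shortcut as expensive as possible.

**Lemma 4.** *For every graph $H$ and all integers $d\ge2$ and $\kappa\ge1$, there is a $\kappa$-connected graph $G\supseteq H$ of diameter at most $d$ with the following property. If $X$ is connected in $G$ and $X\cap V(H)$ induces $c$ components in $H$, then $X$ has at least $(d-1)(c-1)$ vertices outside $H$.*

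We call $G$ a *$d$-completion* of $H$. Its vertices outside $H$ are *new*, and the $c$ components are the *pieces* of $X$.

*Proof.* Add new vertices until there are $n$ in total. Let $\Gamma$ be the random graph on all $n$ vertices with edge probability $p=n^{-1+1/d}\ln n$, and put $G=H\cup\Gamma$. We use two standard facts, for fixed $d\ge2$ and $\kappa$. With probability tending to 1, the random graph has diameter at most $d$ if $p^dn^{d-1}/\ln n\to\infty$ [4], and is $\kappa$-connected if $np/\ln n\to\infty$ [8]. Both conditions hold here.

The expected number of trees in $\Gamma$ with $e$ edges and exactly $j$ vertices of $H$ is
$$O(n^{e+1-j}p^e)=O(n^{1-j+e/d}\ln^en).$$
This tends to 0 if $e<d(j-1)$. Since $j\le|V(H)|$, there are boundedly many such pairs $(e,j)$. So we can fix $\Gamma$, with the required diameter and connectivity, in which every tree satisfies $e\ge d(j-1)$.

Now let $X$ have $c\ge2$ pieces and $u$ new vertices. Extend spanning trees of the pieces to a spanning tree of $X$. This adds $u+c-1$ edges, all from $\Gamma$. They form disjoint trees that cover the new vertices of $X$. Suppose the $i$th tree has $e_i$ edges and $j_i$ vertices of $H$. Then $\sum(e_i+1-j_i)=u$, so $\sum(j_i-1)=c-1$. Therefore $u+c-1=\sum e_i\ge d(c-1)$. ∎

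**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For all $D\ge2$, $s\ge2D$ and $\kappa\ge1$, there is an instance in $\mathcal I(D,s)$, with values in $\{0,1\}$ and a $\kappa$-connected network, on which the CCC game has an SE and every SE has ratio at least $1+c_0\frac Ds\log\frac sD$.*

*Proof.* Put $L=\lfloor D/2\rfloor$, and let $h\ge5$ be the least integer with $3^h\ge4s/D$. Let $H$ be the complete ternary tree of height $h$, with each edge replaced by a path of length $L$. The network is a $D$-completion of $H$. The $3^h$ leaves of $H$ have value 1, all other vertices have value 0, and $T=(3^h+1)/2$. Since $H$ has at most $\frac{3L}2\cdot3^h$ vertices, $avg(SOW)\ge\frac2{3L}$.

*Step 1: writing $T$ as a sum of terms $\pm3^i$, with $i\ge0$, takes at least $h$ terms.* Suppose $T=\sum a_i3^i$ with integers $a_i$. For $1\le t\le h$, put $P_t=\sum_{i<t}a_i3^i$. Then $2P_t-1$ is an odd multiple of $3^t$, so $|P_t|\ge(3^t-1)/2$. Hence
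$$\frac12\sum_i|a_i|\ \ge\ \sum_{t=1}^h3^{-t}|P_t|\ \ge\ \frac h2-\frac14,$$
and the integer $\sum|a_i|$ is at least $h$.

*Step 2: every eligible $X$ has $|X|\ge\frac L2(3T+h-4)$.* Consider a piece $C$ of $X$ that contains $j\ge1$ leaves of $H$. In the original ternary tree, take the subtree spanned by these leaves, rooted at their lowest common ancestor. Suppose it has $i$ internal nodes, and that $g$ children of these nodes are missing from it.

Counting children gives $3i=(i+j-1)+g$. Also $|C|\ge L(i+j-1)+1$. As $D\ge2L$, it follows that
$$|C|+D-1\ \ge\ \frac L2(3j+g+1).$$
Moreover, $j$ is a signed sum of $g+1$ powers of 3: count the leaves below the root of the subtree, and subtract those below each missing child.

Let $J\ge T$ be the total of $j$ over these pieces, and let $K$ be the total of $g+1$. Then $T$ is a signed sum of $K+(J-T)$ powers of 3, so $K+J-T\ge h$. By Lemma 4,
$$|X|+D-1\ \ge\ \sum_C(|C|+D-1)\ \ge\ \frac L2(3J+K)\ \ge\ \frac L2(3T+h).$$
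The claim follows because $D-1\le2L$. In particular, $|X|\ge\frac{3L}2T\ge\frac D4\,3^h\ge s$.

*Step 3: the equilibria.* Any two eligible sets share a leaf. So an SE exists by Lemma 2, and any eligible set wins once it forms. Hence every SE winner $W$ is a smallest eligible set. This forces $sum(W)=T$, since otherwise we could delete a leaf of a spanning tree of $W$. The ratio is therefore at least
$$\frac2{3L}\cdot\frac{|W|}T\ \ge\ 1+\frac{h-4}{3T}.$$
Finally, $T=O(s/D)$ and $h-4\ge h/5=\Omega(\log\frac sD)$. ∎

## 4 Main Result: the Cost of Appeals in Small Worlds

The MAGNET game of [9] proceeds in rounds. Strategies may depend on the history, which includes the current winner.

- Round 1 is the CCC game. If it has no winner, nobody is funded.
- In each later round, researchers outside the current winner $Y$ may name sets. A nonempty set $A$, disjoint from $Y$, is a *valid appeal* if $Y\cup A$ is connected and $avg(A)>avg(Y)$. Every valid appeal that is named by all its members is added to $Y$.
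- The game stops after a round in which nobody is added.

Call an eligible set *closed* if it admits no valid appeal. In particular, $SOW$ is closed.

### 4.1 Analysis of SPOA for bounded diameter

The next lemma is essentially Lemma 3 of [9].

**Lemma 5.** *Every SE of the MAGNET game has a closed winner $W$. If the ratio exceeds 1, then $W\cap SOW\ne\emptyset$ and $|W|\le k$.*

*Proof.* If there were no winner, $SOW$ would form. If $W$ had a valid appeal, its members would gain by naming it in the last round.

Suppose the ratio exceeds 1. Appeals only raise the average, so $SOW$ is better than every set formed in round 1. It can therefore form and become the final winner. All its members gain unless it meets $W$ and $k\ge|W|$. ∎

**Lemma 6.** *If $W$ is a smallest closed set and is unrivalled, then $W$ wins in some SE of the MAGNET game. Moreover, every SE winner is a closed set of size $|W|$.*

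*Proof.* In round 1, use the profile of Lemma 2. For each eligible $Y$ that is not closed, fix a valid appeal $A(Y)$, and let its members name it whenever $Y$ is the current winner. Nobody else appeals.

Suppose a coalition deviates profitably, with final winner $Z$. All deviators lie in $Z$. If $Z$ were not closed, the members of $A(Z)$, who are not deviators, would have been added in the last round. So $Z$ is closed, and $|Z|\ge|W|$. Hence no member of $W$ deviates. But then $W$ wins round 1 and is final, a contradiction.

For the second claim, every SE winner is closed by Lemma 5. If it were larger than $W$, the members of $W$ would all gain by forming $W$. ∎

**Theorem 3.** *For $s\ge D\ge2$, the MAGNET game has*
$$SPOA(D,s)\le1+\sqrt{1-\frac{1-2\eta(s)}D}.$$

*Proof.* Take an SE with ratio $r>1$ and a winner $W$ of size $m\le k$. Scale the values so that $avg(W)=1$. Then $T\le m$. Put $S=SOW\cap W$, $j=|S|\ge1$ and $\sigma=sum(S)\le m$. Since $W$ is closed,
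$$0<rk-\sigma=sum(SOW\setminus W)\le k-j.\tag{2}$$
In particular, $r<2$. We build an eligible set from $S$ and a fraction
$$\theta=\frac{m-\sigma}{rk-\sigma}\le\frac mk\le1$$
of the rest of $SOW$.

Identify all of $S$ into one vertex $*$ of value 0. The diameter does not grow, and $SOW$ becomes a connected set with $k-j+1$ vertices and total value $rk-\sigma$. Apply Lemma 3 to it with $b=\max\{1,\lceil\theta(k-j+1)\rceil\}$. Here $b\le m$ and $b\le\theta(k-j)+2$. We obtain a connected set of value at least $m-\sigma$.

Join this set to $*$ through at most $D-1$ intermediate vertices. Then undo the identification, and connect $S$ using at most $(j-1)(D-1)$ more vertices. The result is a connected set $X$ in $G$ with $sum(X)\ge m$ and
$$|X|\le Dj+\theta(k-j)+m\eta(m).$$

By (2), $j\le j^*:=\sigma-(r-1)k$. The expression $Dj+\theta(k-j)$ is nondecreasing in $j$, and $\theta(k-j^*)=m-\sigma$. Hence
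$$Dj+\theta(k-j)\le Dj^*+m-\sigma\le D\big(m-(r-1)k\big)\le D(2-r)m.\tag{3}$$
Since $X$ is eligible, $m/|X|\le r$. Therefore
$$1\le Dr(2-r)+r\eta(m)\le D\big(1-(r-1)^2\big)+2\eta(s).\qquad∎$$

Unlike the bound of Theorem 1, this bound does not tend to 1 as $s$ grows. Our main theorem shows that the loss is real. Write $ex(X)=sum(X)-|X|$, so that $avg(X)=1+ex(X)/|X|$.

**Theorem 4.** *For all $D\ge2$, $s,\kappa\ge1$ and $\epsilon>0$, there is an instance in $\mathcal I(D,s)$, with a $\kappa$-connected network, such that:*

1. *both games have an SE;*
2. *every SE of the CCC game has ratio at most $1+\epsilon$;*
3. *every SE of the MAGNET game has ratio at least $2-\frac1D-\epsilon$.*

*Proof.* Let $q\ge6$ be large. The graph $H$ consists of a *hub* of value 0 and $q$ *legs*. Each leg is a path of $D$ vertices, attached to the hub at one end. Its far end is an *expert* of value $D$, and its other vertices have value 1. Take a $D$-completion of $H$, and give the new vertices value 0. Put
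$$T=qD,\qquad m=(q-1)D+1.$$
No value exceeds $T/q$, so the instance lies in $\mathcal I(D,q)$. Also
$$avg(SOW)\ge avg(V(H))=\frac{q(2D-1)}{qD+1},$$
which tends to $2-\frac1D$ as $q\to\infty$.

*Sets without the hub.* Let $X$ be eligible and avoid the hub. Each piece of $X$ lies in one leg, so it has $ex\le D-1$. Each new vertex contributes $-1$ to $ex(X)$. By Lemma 4, $ex(X)\le D-1$. Consequently,
$$|X|\ge T-(D-1)=m\qquad\text{and}\qquad avg(X)\le1+\frac{D-1}m=\frac Tm.\tag{4}$$

*Sets with the hub.* Let $X$ be eligible and contain the hub and $j$ experts. An expert in the hub's piece comes with her whole leg. Any other expert lies in a piece of her own, which accounts for $D-1$ new vertices by Lemma 4. Thus $|X|\ge jD+1$. Since $ex(X)\le j(D-1)-1$, we get $avg(X)<2-\frac1D$.

If an expert is missing, then the missing part of her leg has average at least $2-\frac1D$, and is a valid appeal. So a closed set containing the hub contains all the experts, and has at least $qD+1>m$ members.

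*The MAGNET game.* Join one expert to all the others by shortest paths, and call the union $W$. It is eligible and has at most $m$ vertices. Since it contains all the experts, it is too small to contain the hub. By (4), $|W|=m$ and $avg(W)=T/m>1$.

All values outside $W$ are at most 1, so $W$ is closed and unrivalled. By the two cases above, it is a smallest closed set. Lemma 6 now shows that an SE exists and that every SE winner is closed and has size $m$. Such a winner avoids the hub, so its average is $T/m$, which tends to 1. This proves part 3.

*The CCC game.* The hub with $\lceil2q/3\rceil$ legs is eligible and has fewer than $m$ members. So a smallest eligible set has average above $T/m$. By (4), it contains the hub and is unrivalled. An SE exists by Lemma 2. By Theorem 1, for $q\ge D$ every SE has ratio at most $1+3\eta(q)$, which tends to 1. ∎

In this example, at most about two thirds of the experts, with their legs and the hub, would make a smaller and much better consortium than $W$. Without appeals, such a consortium forms. With appeals, the remaining legs could all join it, and it would end up larger than $W$.

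### 4.2 The role of graph parameters

**Diameter.** For large $s$, Theorems 3 and 4 place the distance from 2 between roughly $\frac1{2D}$ and $\frac1D$. The smaller value is asymptotically correct. The idea is to give every vertex of a shortcut a colleague who will appeal, which doubles the effective length of the shortcut.

**Theorem 5.** *For all $D\ge5$, $s\ge1$ and $\epsilon>0$, there is an instance in $\mathcal I(D,s)$ on which the MAGNET game has an SE and every SE has ratio at least $2-\frac1{2D-6}-\epsilon$. Consequently, for the MAGNET game,*
$$\lim_{s\to\infty}SPOA(D,s)=2-\frac1{2D}+O(D^{-2}).$$

*Proof.* Put $L=2D-6\ge4$, and let $q\ge L^2$ be large. Start with a hub and $q$ legs as before, but let each leg have $L$ vertices and each expert have value $L$. Order the experts, and join consecutive ones by paths with $L-1$ inner vertices of value 0. Call the resulting graph $H$, and let $W$ consist of the experts and these paths. Put $T=qL$ and $m=|W|=(q-1)L+1$.

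Take a $(D-2)$-completion of $H$. Give each new vertex value 0, and attach to it a *pendant* vertex of value 2. The diameter is at most $D$, and every eligible set has at least $q$ members. Deleting pendants preserves connectivity. So, by Lemma 4, an eligible set with $c$ pieces has at least $\frac L2(c-1)$ new vertices, not counting pendants.

An eligible set that contains a pendant also contains its neighbor, and the two together have $ex=0$. Apart from pendants, only experts have value above 1. Since $avg(W)=T/m>1$, it follows that $W$ is closed and unrivalled. The hub and legs together have average tending to $2-\frac1L$, while $T/m\to1$. By Lemma 6, it suffices to prove the following for large $q$:

*Every closed set $X$ with $|X|\le m$ has $|X|=m$ and $sum(X)=T$.*

Let $X$ have $j$ experts and $c$ pieces. Then $L-1=T-m\le ex(X)\le j(L-1)$, so $j\ge1$. Call the hub and the experts *branch vertices*. A piece with $\beta$ branch vertices has at least $L(\beta-1)+1$ vertices.

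*Step 1: $avg(X)<2$.* If $j<L$, then $ex(X)<L^2\le|X|$. Suppose $j\ge L$. A piece $C$ with $j_C$ experts has at least $(L-1)(j_C-1)$ other vertices, each of value at most 1. Hence $sum(C)-2|C|\le L-1-j_C$. Adding the new vertices and pendants gives
$$sum(X)-2|X|\le c(L-1)-j-L(c-1)=L-c-j<0.$$

Since $X$ is closed, it therefore contains the pendant of each of its new vertices. So it has at least $L(c-1)$ vertices outside $H$. If $X$ has $\beta$ branch vertices in total, then
$$|X|\ge L(\beta-1)+c.\tag{5}$$

*Step 2: $X$ avoids the hub.* Otherwise (5) gives $|X|\ge jL+1$. Then $j<q$ and $avg(X)<2-\frac1L$. The missing part of a missing expert's leg would be a valid appeal.

*Step 3: $X$ contains every expert.* Put $u=q-j$, and let $c'\le\min\{c,j\}$ be the number of pieces that contain experts. Without the hub, a piece can link experts only through the zero-valued paths of $W$. So each of these pieces has $ex\le L-1$. Together with (5), this gives
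$$ex(X)\le c'(L-1),\qquad c'\le Lu+1,\qquad (L+1)c'\le|X|+L.\tag{6}$$

Suppose $u\ge1$. Take the hub, the legs of all missing experts, and the leg of one expert of $X$. Let $A$ consist of those of their vertices that are not in $X$. Then $X\cup A$ is connected, and
$$avg(A)-1\ge f(u):=\frac{u(L-1)-1}{(u+1)L}.$$
The function $f$ increases from $f(1)\ge\frac14$ to the limit $\frac{L-1}L$. By (6) and $|X|\ge q$, for large $q$ we have
$$avg(X)-1\le\begin{cases}\dfrac{(L\sqrt q+1)(L-1)}q<\dfrac14 & \text{if }u\le\sqrt q,\\[2ex] \dfrac{L-1}{L+1}\Big(1+\dfrac Lq\Big)<f(\sqrt q)&\text{if }u>\sqrt q.\end{cases}$$
In both cases $A$ is a valid appeal, a contradiction.

Thus $u=0$, and (6) gives $ex(X)\le L-1=T-m$. Together with $sum(X)\ge T$ and $|X|\le m$, this proves the claim.

The limit in the theorem exists because $SPOA(D,s)$ is nonincreasing in $s$. By Theorem 3, it is at most $1+\sqrt{1-1/D}\le2-\frac1{2D}$. ∎

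**Connectivity and domination.** By Theorem 4, high vertex connectivity does not explain why the MAGNET game does well on the complete graph. A small connected dominating set does.

**Observation 1.** *Suppose that $G$ has a connected dominating set of size $\gamma$, and that every eligible set has at least $s$ members. Then every SE of the MAGNET game has ratio at most $1+\sqrt{2(\gamma+1)/s}$.*

*Proof.* In the proof of Theorem 3, let $X$ instead consist of $S$, the dominating set, and the $\lceil\theta(k-j)\rceil$ most valuable members of $SOW\setminus W$. This set is connected, and $sum(X)\ge m$. Calculation (3), with 1 in place of $D$, gives $|X|\le(2-r)m+\gamma+1$. Hence $1\le r(2-r)+2(\gamma+1)/m$. ∎

### 4.3 Additional Issues

**Projects that are small relative to the diameter.** Theorem 1 is useful when $s$ is much larger than $D$. Some such condition is needed on every network. Let $s\ge2$, and suppose that $G$ has a shortest path $x_0,\dots,x_{2s-2}$. For a small $\epsilon>0$, give $x_0,x_{s-1},x_{2s-2}$ the values $\epsilon,T-\epsilon,T-\epsilon$, and give all other vertices value 0.

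Every eligible set contains two of these three vertices. So eligible sets have at least $s$ members and pairwise intersect. By Lemma 2, $\{x_0,\dots,x_{s-1}\}$ wins in an SE of the CCC game, with ratio at least $2-2\epsilon/T$. Together with Lemma 1, this shows that on unrestricted networks the worst-case ratio of the CCC game tends to 2 as $s\to\infty$. This is the same guarantee that appeals provide.

**Existence of equilibria.** We proved existence separately in each construction, because the general existence statement of [9] (Lemma 4 there) does not hold. Consider the line with $T=10$ and values
$$5,\,0,\,5,\,0,\,0,\,9,\,0,\,0,\,0,\,9.$$
Every eligible interval contains $[1,3]$, $[3,6]$ or $[6,10]$. These three intervals are closed, and have averages $\frac{10}3$, $\frac72$ and $\frac{18}5$. Let $W$ be the final winner in either game.

- If $6\notin W$, then $[6,10]$ is disjoint from $W$ and better.
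- If $3\notin W$, then $[3,6]$ is smaller than $W$ and meets every eligible set.
- If $3,6\in W$, then $[1,3]$ is smaller than $W$. Either $avg(W)<\frac{10}3$, or $W=[3,6]$ is the only formed set, and forming $[1,3]$ breaks it.

In each case the indicated interval can form and win, and all its members gain. So neither game has an SE. Our upper bounds, like those of [9], apply to every SE that exists.

## 5 Conclusions and Future Work

A right of appeal repairs a consortium after it has formed, but it also discourages researchers from founding a better one. For large projects on networks of bounded diameter, the repair is worth a factor of at most $1+o(1)$, while the discouragement can cost a factor of $2-\Theta(1/D)$.

Several questions remain. What is the exact limit for the MAGNET game at a fixed diameter? For $D=2$, it lies between $\frac32$ and $1+\frac1{\sqrt2}$. Our networks have large degrees. Which bounded-degree networks show the same reversal? Finally, how hard is it to decide whether a given instance has a strong equilibrium?
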